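\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Efficient estimation of the noise distribution in a spiked covariance model from a window of bulk eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bulk eigenvalue matching learns the noise in a spiked covariance model from the middle of the scree plot, assuming that the $p$ residual variances are drawn independently from a parametric law. We determine how much information is available to such a method. Let $p$ be proportional to the sample size $n$, let the standardized noise have independent entries with bounded moments, and allow $o(\sqrt n)$ spikes of arbitrary size. For every regular family of laws, the sample eigenvalues have asymptotically the same Fisher information as the unobserved variances themselves. If the limiting spectrum has no gap, as for the Gamma law, then so does any fixed fraction of consecutive eigenvalues, however small. For identifiable families without gaps, we construct an estimator from such a window that attains the information bound. We then let $p/n\to\infty$, for Gaussian data without spikes and a law with an exponential moment and a positive continuous density on an interval. We obtain an explicit formula for the information in the spectrum. Unless the score is a polynomial, no information is lost if and only if $n=p^{1-o(1)}$. We also settle a conjecture of Ke, Ma and Lin on the accuracy of bulk eigenvalues. It is false as stated, and true when the quantiles are computed from the realized variances.
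\end{abstract}

\section{Introduction}

In the spiked covariance model (Johnstone, 2001), the population covariance matrix is a low-rank signal plus a residual matrix $D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. A rule that counts spikes by thresholding eigenvalues needs a description of $D$. Ke, Ma and Lin (2023), hereafter KML, proposed to get it from the working model
\begin{equation}\label{iid}
\sigma_1^2,\ldots,\sigma_p^2\ \overset{iid}{\sim}\ H_\vt ,
\end{equation}
with $H_\vt$ a Gamma law. Their bulk eigenvalue matching analysis (BEMA) discards both ends of the scree plot, fits $\vt$ to the rest by least squares, and simulates a threshold from the fitted law. The model has since been used for factor identification with missing data (Zeng, Zeng and Zhu, 2026). The question behind KML is how bulk eigenvalues should be used. This paper asks how much they can tell, and which use of them is optimal.

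One would expect two losses relative to an oracle who sees $\sigma_1^2,\ldots,\sigma_p^2$. The sample spectrum is a blurred version of the population spectrum, and classical deconvolution loses information (Wager, 2015). In addition, BEMA trims its input, and trimming an ordinary sample also loses information. We show that both losses vanish when $p$ is proportional to $n$ and the spectrum has no gap.

Three lines of work are related. The first estimates a deterministic population spectrum (El Karoui, 2008; Bai, Chen and Yao, 2010; Ledoit and Wolf, 2015; Kong and Valiant, 2017). For deterministic spectra, Chhaibi et al.\ (2023) study a Cram\'er--Rao bound with finitely many atoms, and Dobriban (2017) finds optimal tests among linear spectral statistics. The second line concerns local laws (Knowles and Yin, 2017; Fan et al., 2026; Ma and Misiakiewicz, 2026). These results locate individual eigenvalues for a bounded deterministic covariance. They do not cover the Gamma model, and KML left the corresponding statement as a conjecture. The third line treats random population spectra. Closest to our starting point, Lee and Li (2022) prove a central limit theorem on the scale $\sqrt n$ for linear spectral statistics under \eqref{iid}, with a compactly supported law. To our knowledge, the Fisher information of the sample eigenvalues under \eqref{iid} has not been determined, either for a window or for the whole spectrum.

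Our results allow noise with independent entries and bounded moments, except where Gaussian data are specified. The first three assume $p/n\to\gamma\in(0,\infty)$ and need no tail condition on the law of the variances.
\begin{itemize}
\item With $o(n)$ spikes, each bulk eigenvalue has a Bahadur representation as an average over the residual variances (Theorem~\ref{thm:bahadur}). This settles the conjecture of KML on bulk eigenvalues.
\item With $o(\sqrt n)$ spikes and a regular family, a window that meets every component of the limiting spectrum has the oracle's Fisher information and the oracle's local likelihood ratios (Theorem~\ref{thm:sufficient}). In the Gamma model, the eigenvalues between the 49th and 51st percentiles are asymptotically as informative about $\vt$ as the entire data matrix.
\item For regular identifiable families without gaps, and again $o(\sqrt n)$ spikes, one correction step added to BEMA attains the oracle bound (Theorem~\ref{thm:efficient}). The restriction on the number of spikes cannot be relaxed.
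\item When $p/n\to\infty$, we compute the information in the spectrum of Gaussian data without spikes, for laws with an exponential moment and a positive continuous density on an interval (Theorem~\ref{thm:ultra}). The degree-$r$ component of the score disappears as $n$ falls below $p^{1-1/r}$.
\end{itemize}

The reason that trimming is harmless is as follows. A quantile of an ordinary sample responds to an observation $t$ through the step function $1\{t>x\}$. Steps located in a window cannot distinguish two values on the same side of it. A sample eigenvalue near $x$ responds to a variance $t$ through a function $\varphi_x(t)$ that is analytic in $x$. Without a gap, these functions span a dense subspace of $L^2(H_\vt)$ as $x$ ranges over any interval in the bulk.

Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

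\section{Efficient BEMA for the general spiked covariance model}\label{sec:method}

Let $X\in\mathbb{R}^{n\times p}$ be the data matrix, with rows $X_i^\top$. Write $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ for the eigenvalues of $X^\top X/n$, and put $\tilde p=n\wedge p$, $\gamma_n=p/n$ and $d_j=\sigma_j^2$.

\subsection{The asymptotic behavior of empirical eigenvalues}

We use the following facts (Silverstein and Bai, 1995; Silverstein and Choi, 1995). Let $\gamma>0$ and let $H$ be any law on $(0,\infty)$. For $z\in\C^+$, the equation
\begin{equation}\label{mp}
z=-\frac1m+\gamma\int\frac{t}{1+tm}\,dH(t)
\end{equation}
has a unique root $m(z)\in\C^+$. This root is the Stieltjes transform of a law $F$ on $[0,\infty)$ with mass $(1-\gamma)_+$ at zero. It extends continuously to $\mathbb{R}\setminus\{0\}$, and $F$ has density $\rho(x)=\im m(x)/\pi$ on $(0,\infty)$.

Let $\bar F=1-F$. The \emph{bulk} is $\cB=\{x>0:\rho(x)>0\}$, and the \emph{level} of $x\in\cB$ is $\bar F(x)/(\gamma\wedge1)\in(0,1)$. We say that there is \emph{no gap} if $\cB$ is an interval. In that case every number in $(0,1)$ is the level of a point of $\cB$.

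\begin{lemma}\label{lem:nogap}
Suppose $H$ has a density that is positive and continuous on an interval $(t_-,t_+)$, where $0\le t_-<t_+\le\infty$, and zero elsewhere. Then there is no gap, for every $\gamma$.
\end{lemma}

The influence of a variance $t$ on the spectrum at $x\in\cB$ is described by
\[
\varphi_x(t)=\frac1\pi\arg\{1+t\,m(x)\}\in(0,1).
\]
For finite $n$, we use $\gamma_n$ in place of $\gamma$, define $q_k$ by $n\bar F(q_k)=k$, and set $\rho_k=\rho(q_k)$ and $\varphi_k=\varphi_{q_k}$. Theorem~\ref{thm:bahadur} shows that $n\rho_k(\hat\lambda_k-q_k)/p$ is close to the centered average of $\varphi_k(d_1),\ldots,\varphi_k(d_p)$. The residuals of the scree plot are thus strongly correlated, with a computable covariance.

\subsection{The algorithm}

Let $\{H_\vt:\vt\in\Theta\}$ be a family of laws on $(0,\infty)$, with $\Theta$ open in a Euclidean space. We call it \emph{regular} if its root densities, with respect to a dominating measure, are continuously differentiable as a map into $L^2$, and the information $I(\vt)=\Cov_\vt(\dot\ell_\vt)$ is nonsingular. Here $\dot\ell_\vt$ is the score.

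\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Efficient BEMA.

\emph{Input}: the $L$ eigenvalues $\hat\lambda_k$ with $\alpha_1\le k/\tilde p\le\alpha_2$, where $0<\alpha_1<\alpha_2<1$; a compact set $\Theta_0\subset\Theta$; a number $\epsilon_n>0$.

\smallskip
Step 1: Minimize $\sum_k\{\hat\lambda_k-q_k(\vt)\}^2$ over $\Theta_0$. Round each coordinate to a multiple of $p^{-1/2}$, and call the result $\tilde\vt$.

\smallskip
Step 2: With all quantities computed under $H_{\tilde\vt}$, let $e$ have entries $n\rho_k(\hat\lambda_k-q_k)/p$, let $\Gamma$ have entries $\Cov(\varphi_k,\varphi_l)$, and let $A$ have rows $\Cov(\varphi_k,\dot\ell^{\,\top})$. Output
\[
\hat\vt=\tilde\vt+I(\tilde\vt)^{-1}A^\top(\Gamma+L\epsilon_nI_L)^{-1}e .
\]
}}
\medskip

Step 1 is the fit of KML, apart from the rounding. Step 2 is Le Cam's one-step correction, with the unobserved score replaced by its ridge regression on the $\varphi_k$. Regularizing a large family of moment conditions in this way follows Carrasco and Florens (2000).

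\section{Theoretical properties}\label{sec:theory}

\begin{assumption}\label{a1}
$X=Y\Sigma_0^{1/2}+B$ with $\Sigma_0=UDU^\top$. The $d_j$ are iid from a law $H$ on $(0,\infty)$, and $U$ is a deterministic orthogonal matrix. The matrix $Y$ is independent of $D$ and has independent entries with mean zero and variance one. The matrix $B$ has rank at most $K=K_n$ and may depend on $(Y,D)$ in any way.
\end{assumption}

\begin{assumption}\label{a2}
For each $q\ge1$ there is a constant $C_q$ such that $\E|Y_{ij}|^q\le C_q$ for all $i,j,n$.
\end{assumption}

These assumptions cover factor models with $K$ arbitrary factors, as well as the setting of KML's Section 4. Centering the data adds one to $K$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-s})$ for every $s$. We write $V\prec v$, or $V=O_\prec(v)$, if $|V|\le n^\epsilon v$ with overwhelming probability for every $\epsilon>0$. For $f\in L^2(H)$, put
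\[
Z_n(f)=\frac1{\sqrt p}\sum_{j=1}^p\Bigl\{f(d_j)-\int f\,dH\Bigr\}.
\]

\subsection{Bulk eigenvalues under a random residual matrix}

Let $q_k^D$ be defined like $q_k$, with $H$ replaced by the empirical law of $d_1,\ldots,d_p$.

\begin{theorem}[Bahadur representation]\label{thm:bahadur}
Suppose Assumptions \ref{a1}--\ref{a2} hold, $p/n\to\gamma\in(0,\infty)$ and $K=o(n)$. Let $\mathcal Y$ be a compact set of levels of the bulk of $(\gamma,H)$. There is a constant $C$ such that, for every $\epsilon>0$, with overwhelming probability,
\[
\Bigl|\hat\lambda_k-q_k-\frac{\sqrt p}{n\rho_k}Z_n(\varphi_k)\Bigr|+|\hat\lambda_k-q_k^D|\le C\,\frac{K+n^\epsilon}{n}
\qquad\text{for all $k$ with }k/\tilde p\in\mathcal Y .
\]
The same holds if the $d_j$ have laws $H_n$ converging weakly to $H$, with $q_k,\rho_k,\varphi_k,Z_n$ computed from $H_n$.
\end{theorem}

KML (Section 4.3) conjectured that $\hat\lambda_k-q_k\prec n^{-1}$ for the middle eigenvalues in the Gamma model with fixed $K$. Theorem~\ref{thm:bahadur} proves this with $q_k^D$ in place of $q_k$, and disproves it as stated. Indeed, if $k/\tilde p$ tends to the level of $x\in\cB$, then
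\[
\sqrt n(\hat\lambda_k-q_k)\ \overset{d}{\to}\ N\bigl(0,\ \gamma\Var_H(\varphi_x)/\rho(x)^2\bigr).
\]
The variance is positive unless $H$ is a point mass, because $\varphi_x$ is strictly increasing. This applies to the truncated Gamma law too, so Lemma 1 of KML also has to be read with $q_k^D$.

\subsection{The information in a window}

A \emph{window} is a nonempty open set $\cW\subset(0,1)$. Let $\cF_n$ be the $\sigma$-field generated by $\{\hat\lambda_k:k/\tilde p\in\cW\}$, and let $\cS_n$ be the one generated by all the eigenvalues. We say that $\cW$ is \emph{covering} if each connected component of $\cB$ has a point whose level is in $\cW$. The window $(0,1)$ is always covering. Without a gap, every window is covering.

When $H=H_\vt$, we take $U$ and the conditional law of $(Y,B)$ given $D$ to be free of $\vt$. The score of a statistic is the conditional expectation of the full score (van der Vaart, 1998, Section 25.5.2). Hence the Fisher information per variable in a $\sigma$-field $\mathcal G$ is
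\[
\cI_n(\mathcal G)=\Cov\bigl(\E[Z_n(\dot\ell_\vt)\mid\mathcal G]\bigr).
\]
This is at most $I(\vt)$, even if $\mathcal G$ is generated by both $X$ and $D$.

\begin{theorem}[No loss of information]\label{thm:sufficient}
Suppose Assumptions \ref{a1}--\ref{a2} hold, $p/n\to\gamma\in(0,\infty)$, $K=o(\sqrt n)$, and $\cW$ is covering.
\begin{itemize}
\item[(a)] For every $f\in L^2(H)$, $\ \E[Z_n(f)\mid\cF_n]-Z_n(f)\to0$ in $L^2$.
\item[(b)] If $H=H_\vt$ belongs to a regular family, then $\cI_n(\cF_n)\to I(\vt)$. For every fixed $u$, the likelihood ratio of $\vt+u/\sqrt p$ to $\vt$ based on $\cF_n$ differs by $o_P(1)$ from the one based on $(d_1,\ldots,d_p)$.
\end{itemize}
\end{theorem}

The proof shows that a fixed finite number of eigenvalues in the window already comes within any prescribed tolerance of $I(\vt)$. The next theorem attains the bound without knowledge of $\vt$, of the spikes, or of the law of $Y$.

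\begin{theorem}[Efficiency of Algorithm 1]\label{thm:efficient}
Suppose Assumptions \ref{a1}--\ref{a2} hold with $H=H_\vt$, and $p/n\to\gamma\in(0,\infty)$. Let the family be regular and identifiable, with no gap at $\gamma$ for any member, and let $\vt$ be interior to $\Theta_0$. If $\epsilon_n\to0$ and $K^2+\sqrt n=O(n\epsilon_n)$, then
\begin{equation}\label{linear}
\sqrt p\,(\hat\vt-\vt)=I(\vt)^{-1}Z_n(\dot\ell_\vt)+o_P(1)\ \overset{d}{\to}\ N\bigl(0,I(\vt)^{-1}\bigr).
\end{equation}
\end{theorem}

A valid $\epsilon_n$ exists whenever $K=o(\sqrt n)$, and $\epsilon_n=n^{-1/2}$ works for all $K\le n^{1/4}$. The family $\mathrm{Gamma}(\theta,\theta/\sigma^2)$ satisfies the conditions by Lemma~\ref{lem:nogap}. There $(\hat\sigma^2,\hat\theta)$ agrees to first order with the maximum likelihood estimator computed from the unobserved variances. The asymptotic variances are $\sigma^4/\theta$ and $1/\{\psi_1(\theta)-1/\theta\}$, where $\psi_1$ is the trigamma function. No estimator can reach, locally uniformly, the rate $n^{-1}$ that KML anticipated for this model.

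\medskip\noindent\textbf{Remark \emph{(The number of spikes)}.}
If $K\ge\delta\sqrt p$ for a fixed $\delta>0$, no estimator based on $X$ satisfies \eqref{linear} for all admissible $B$. To see this, take $u\ne0$ small and $\vt'=\vt+u/\sqrt p$. By maximal coupling, $D\sim\vt$ and $D'\sim\vt'$ can be made to differ in at most $K$ entries with probability tending to one. On that event, the data matrix $YU\max(D,D')^{1/2}U^\top$ is a perturbation of rank at most $K$ of both noise matrices. Apply \eqref{linear} to each of the two spike mechanisms, and use Le Cam's third lemma for the second. Then $\sqrt p(\hat\vt-\vt)$ has limiting mean $0$ and also limiting mean $u$, a contradiction.

\subsection{The case $p/n\to\infty$}

In genetic applications $p$ is often much larger than $n$, and then information can be lost. Suppose $H$ is as in Lemma~\ref{lem:nogap} and $\int e^{ct}dH(t)<\infty$ for some $c>0$. Polynomials are then dense in $L^2(H)$. Let $P_r$ be the monic orthogonal polynomials of $H$, let $\pi_r=P_r/\|P_r\|$, and let $\mu_r=\int t^r\,dH$. Define
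\[
a_r=\int\dot\ell_\vt\,\pi_r\,dH,\qquad
\tau_r=\frac{n^r}{p^{r-1}}\cdot\frac{\|P_r\|^2}{2r\mu_2^r},
\]
so that $I(\vt)=\sum_{r\ge1}a_ra_r^\top$.

\begin{theorem}[Information when $p\gg n$]\label{thm:ultra}
Suppose Assumptions \ref{a1}--\ref{a2} hold, $H=H_\vt$ is as above and belongs to a regular family, $n\to\infty$, and $p/n\to\infty$.
\begin{itemize}
\item[(a)] If $Y$ is Gaussian and $B=0$, then
\[
\cI_n(\cS_n)=\sum_{r\ge1}\frac{\tau_r}{1+\tau_r}\,a_ra_r^\top+o(1).
\]
\item[(b)] For general $Y$ and $B$, suppose $n^k/p^{k-1}\ge n^\epsilon$ and $K^2=o(n^k/p^{k-1})$, for a fixed integer $k\ge1$ and a fixed $\epsilon>0$. Then every window satisfies $\cI_n(\cF_n)\ge\sum_{r\le k}a_ra_r^\top+o(1)$ in the order of quadratic forms.
\end{itemize}
\end{theorem}

Consider Gaussian data without spikes. If some coordinate of the score is not a polynomial, then $\cI_n(\cS_n)\to I(\vt)$ if and only if every $\tau_r\to\infty$, that is, if and only if $\log n/\log p\to1$. If instead $\log n/\log p$ tends to a point of $(1-\frac1k,1-\frac1{k+1})$, then every window and the whole spectrum have the same limiting information $\sum_{r\le k}a_ra_r^\top$.

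For the Gamma model, the Laguerre expansion of $\log t$ gives the information on $\theta$ as
\[
\sum_{r\ge2}\frac{\tau_r}{1+\tau_r}\cdot\frac{(r-1)!}{r\,\theta(\theta+1)\cdots(\theta+r-1)}+o(1).
\]
It tends to zero exactly when $n=o(\sqrt p)$.

The lower bound in (a) uses the cycle estimators of Kong and Valiant (2017). The upper bound uses a finite-sample inequality that holds for every bounded function of the spectrum (Lemma~\ref{lem:info}). A different sequence of transitions, for the law of a white Wishart matrix, was found by Ch\'etelat and Wells (2019).

\section{Discussion}\label{sec:discussion}

Under the conditions of Theorem~\ref{thm:efficient}, the trimming in BEMA gives protection against $o(\sqrt n)$ arbitrary spikes at no asymptotic cost, provided the residuals are weighted as in Algorithm 1. No other use of the data estimates the noise law better to first order.

The results have limits. They concern the first step of BEMA, and we do not address the conjectures of KML on the top eigenvalues. They are asymptotic: we give no rate in Theorem~\ref{thm:sufficient}, and convergence may be slow for a narrow window. The information statements are local and do not imply that an arbitrary $H$ can be estimated at the rate $n^{-1/2}$. Finally, the exact formula in Theorem~\ref{thm:ultra}(a) is proved only for Gaussian data without spikes.

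\appendix
\section*{Appendix}
\section{Proofs}

\subsection{The limiting law and the proof of Lemma~\ref{lem:nogap}}\label{app:law}

Write $x(m)$ for the right side of \eqref{mp}. Taking imaginary parts shows that, for $m=m(z)$ with $z\in\C^+$,
\begin{equation}\label{ward}
\gamma\int\Bigl|\frac{tm}{1+tm}\Bigr|^2dH(t)\le1 .
\end{equation}
For a general $m\in\C^+$, the number $x(m)$ is real exactly when equality holds in \eqref{ward}. In that case
\[
\beta(m)=\gamma\int\Bigl(\frac{tm}{1+tm}\Bigr)^2dH(t)
\]
is an average of numbers $e^{2i\psi}$ with $0<\psi<\pi$. So $x'(m)=(1-\beta)/m^2\neq0$. By uniqueness, the local inverse of $x(\cdot)$ agrees with $m(z)$ on $\C^+$. Therefore a real $x$ lies in $\cB$ if and only if \eqref{mp} has a root in $\C^+$ at $z=x$. That root is $m(x)$, and $m$ is analytic near $\cB$.

If $\gamma_n\to\gamma$ and $H_n\to H$ weakly, the functions $x(\cdot)$ converge locally uniformly on $\C^+$. By Rouch\'e's theorem, the functions $m(\cdot)$ then converge uniformly in a complex neighborhood of each compact subset of $\cB$.

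Next, for $z\in\C^+$ and $m=m(z)$,
\begin{equation}\label{count}
\int\arg(z-s)\,dF(s)=\gamma\int\arg(1+tm)\,dH(t)+\pi-\arg m-\im(zm).
\end{equation}
Indeed, by \eqref{mp}, each side is the imaginary part of an analytic function with derivative $-m(z)$, and both sides tend to $\pi$ as $z\to-1$. As $z\to x>0$, the left side tends to $\pi\bar F(x)$.

To prove Lemma~\ref{lem:nogap}, put $w=-1/m$. Equality in \eqref{ward} reads $Q(w)=1$, where $Q(w)=\gamma\int t^2|t-w|^{-2}dH(t)$. The function $Q$ decreases strictly to zero as $\im w$ increases. So $\{w\in\C^+:Q(w)=1\}$ is a continuous graph over $\{v\in\mathbb R:Q(v)>1\}$. The latter set is an interval, since $Q$ is infinite on $(t_-,t_+)$, increasing to its left and decreasing to its right. Thus $\cB$ is a continuous image of an interval. \qed

\subsection{Two lemmas on the counting function}

Let $N(x)$ be the number of $\hat\lambda_k$ above $x$, and let $N_0(x)$ be the same count when $B=0$. The rank inequality for singular values gives $|N-N_0|\le K$. Let $\nu_D$ be the function $n\bar F$ computed from $\gamma_n$ and the empirical law of the $d_j$.

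We need to compare $N_0$ with $\nu_D$ without bounds on $D$ or on $p/n$, so we give a direct argument. It is a discrete version of the method of characteristics (Huang and Landon, 2019; von Soosten and Warzel, 2019). Adding samples one at a time against a deterministic compensator is also used by Cheng and Montanari (2024). We use the bound
\begin{equation}\label{quad}
\bigl(\E|y^\top My-\tr M|^q\bigr)^{1/q}\le C_q'\|M\|_F ,
\end{equation}
valid for each row $y$ of $Y$ and each deterministic matrix $M$ (Bai and Silverstein, 2010, Lemma B.26).

\begin{lemma}\label{lem:flow}
Let $D$ be deterministic. Suppose $x>0$ and $m\in\C^+$ satisfy $x=-1/m+n^{-1}\sum_jd_j/(1+d_jm)$ and $\sin(\arg m)\ge c>0$. Then $N_0(x)-\nu_D(x)\prec1$, with constants depending only on $c$ and the $C_q$.
\end{lemma}

\begin{proof}
Let $y_i$ be the rows of $Y$. Put $\omega=m/|m|$, $\kappa=1/(x|m|)$, and
\[
M_j=\kappa\Bigl(\sum_{i\le j}y_iy_i^\top-nx\Sigma_0^{-1}\Bigr),\qquad z_j=(n-j)\omega,\qquad G_j=(M_j-z_j)^{-1}.
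\]
By Sylvester's law of inertia, $N_0(x)$ is the number of positive eigenvalues of $M_n$. The equation for $m$ gives $g:=\tr G_0=-1/\kappa-1/\omega$, so $\im g=\im\omega\ge c$.

Fix a small $\epsilon>0$ and let $r=\lceil n^{4\epsilon}\rceil$. Put $\delta_j=\tr G_j-g$ and $W_j=(n-j)\delta_j$. Let $j^*$ be the first $j$ with $|W_j|>n^{3\epsilon}$, or $n-r$ if that is smaller.

\emph{Step 1: the trace stays close to $g$.} Consider $1\le j\le j^*$. Write $l=n-j$, $G=G_{j-1}$, $y=y_j$ and $R=(M_{j-1}-z_j)^{-1}$, so that $R-G=-\omega RG$. We have
\begin{equation}\label{frob}
\|G\|_F^2=\frac{\im\tr G}{\im z_{j-1}}\le\frac{1+C|\delta_{j-1}|}{l+1},\qquad \|G\|+\|R\|+\|R\|_F^2\le\frac Cl .
\end{equation}
Let $\xi=y^\top Ry-\tr R$ and $\xi'=y^\top R^2y-\tr R^2$. Given the past, these are centered, with $L^q$ norms $O(l^{-1/2})$ and $O(l^{-3/2})$ by \eqref{quad}. With overwhelming probability, $|\xi|\le n^\epsilon l^{-1/2}$ and $|\xi'|\le n^\epsilon l^{-3/2}$ for all $j\le j^*$. On this event, since $l\ge n^{4\epsilon}$,
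\[
w:=y^\top Ry-g=\delta_{j-1}+\xi+O(1/l),\qquad |w|^2\le Cn^{2\epsilon}/l=o(1).
\]
Because $1+\kappa y^\top Ry=-(\kappa/\omega)(1-\omega w)$, the Sherman--Morrison formula gives
\begin{align*}
\delta_j&=\delta_{j-1}-\omega\tr RG+\frac{\omega(\tr R^2+\xi')}{1-\omega w}\\
&=(1+\omega^2\tr G^2)\delta_{j-1}+\omega\xi'+\omega^2\xi\tr R^2+O(n^{2\epsilon}l^{-2}).
\end{align*}
Hence
\[
W_j=c_jW_{j-1}+\zeta_j+O(n^{2\epsilon}/l),\qquad c_j=\frac l{l+1}(1+\omega^2\tr G^2),
\]
where $c_j$ is predictable and $\zeta_j$ is a martingale difference with conditional $L^q$ norm $O(l^{-1/2})$. By \eqref{frob}, $|c_j|\le1+C|\delta_{j-1}|/l$. Since $|\delta_{j-1}W_{j-1}|\le n^{2\epsilon}$, we can shrink $c_j$ to modulus at most one without changing the order of the error.

Multiply $W_j$ and $\zeta_j$ by the predictable phase $\exp(-i\sum_{s\le j}\arg c_s)$. The multipliers become $|c_j|\in[0,1]$, and the rotated $\tilde\zeta_j$ are still martingale differences. As $W_0=0$, summation by parts gives
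\[
|W_{j^*}|\le2\max_{j\le j^*}\Bigl|\sum_{s\le j}\tilde\zeta_s\Bigr|+Cn^{2\epsilon}\log n .
\]
By Burkholder's inequality, the maximum has $L^q$ norm $O(\sqrt{\log n})$ for each $q$. So, with overwhelming probability, $|W_{j^*}|<n^{3\epsilon}$ and $j^*=n-r$.

\emph{Step 2: counting eigenvalues.} Let $\Lambda_j=\sum_\lambda\arg(z_j-\lambda)$, where $\lambda$ runs over the eigenvalues of $M_j$. Then $\Lambda_0=\sum_s\arg(1+d_sm)$. The determinant formula for a rank-one update, with the branch fixed by continuity in the size of the update, gives
\begin{align*}
\Lambda_j-\Lambda_{j-1}&=\arg(1+\kappa y^\top Ry)-\im\tr\log(I-\omega R)\\
&=\pi-\arg m-x\im m-\im(\omega\xi)+O(n^{2\epsilon}/l).
\end{align*}
Here we used $\im(\omega g)=-x\im m$. Sum over $j$, bound the martingale as before, and apply \eqref{count}. With overwhelming probability,
\[
\Lambda_{n-r}=\pi\nu_D(x)+rx\im m+O(r),\qquad \im z_{n-r}\cdot\re\tr G_{n-r}=-rx\im m+O(r).
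\]
The sum of the two left sides is $\sum_\lambda(\theta_\lambda-\sin\theta_\lambda\cos\theta_\lambda)$, where $\theta_\lambda=\arg(z_{n-r}-\lambda)$. Now $\lambda>0$ exactly when $\theta_\lambda>\arg m$, and $\sin(\arg m)\ge c$. Therefore
\[
\bigl|\theta_\lambda-\sin\theta_\lambda\cos\theta_\lambda-\pi1\{\lambda>0\}\bigr|\le C\sin^2\theta_\lambda .
\]
Also $\sum_\lambda\sin^2\theta_\lambda=\im z_{n-r}\cdot\im\tr G_{n-r}=O(r)$. So $M_{n-r}$ has $\nu_D(x)+O(r)$ positive eigenvalues. The same holds for $M_n$, since $M_n-M_{n-r}$ has rank at most $r$.
\end{proof}

Call $x\in\cB$ \emph{$c$-stable} if $m=m(x)$ satisfies $\sin(\arg m)\ge c$ and $|1-\beta(m)|\ge c$.

\begin{lemma}\label{lem:linear}
Under Assumptions \ref{a1}--\ref{a2}, let $x$ be $c$-stable for $(\gamma_n,H)$. Then $N_0(x)$ and $\nu_D(x)$ both equal $n\bar F(x)+\sqrt p\,Z_n(\varphi_x)+O_\prec(1)$. The constants depend only on $c$ and the $C_q$.
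\end{lemma}

\begin{proof}
Let $v(t)=t\im m/(1+tm)$. Then $|v|\le1$, and $p\int|v|^2dH\le n$ by \eqref{ward}. For $|\zeta|\le1/2$, define
\[
\cL(\zeta)=\sum_j\log\{1+\zeta v(d_j)\}-n\log(1+\zeta\im m/m)-nx\zeta\im m .
\]
Bernstein's inequality gives
\[
\cL'(0)=\sqrt p\,Z_n(v)\prec\sqrt n,\qquad \cL''(0)=n(\im m/m)^2(1-\beta)+O_\prec(\sqrt n).
\]
It also gives $\sup|\cL'''|\le C(n+\sum_j|v(d_j)|^2)\le C'n$ with overwhelming probability. By Rouch\'e's theorem, $\cL'$ has a zero $\zeta_*\prec n^{-1/2}$, and then $\cL(\zeta_*)\prec1$.

The point $m+\zeta_*\im m$ satisfies the hypotheses of Lemma~\ref{lem:flow} with constant $c/2$. So $N_0(x)-\nu_D(x)\prec1$. Applying \eqref{count} to $H$ and to the empirical law yields the identity
\[
\nu_D(x)-n\bar F(x)-\sqrt p\,Z_n(\varphi_x)=\im\cL(\zeta_*)/\pi .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bahadur}}

We may take $\epsilon<1/2$. Let $J\subset\cB$ be a finite union of compact intervals whose interior contains all points with level in $\mathcal Y$. From now on, compute $m$, $F$ and $\varphi_x$ from $(\gamma_n,H_n)$. By Section~\ref{app:law}, for large $n$ all points of $J$ are $c$-stable, $\rho\ge c$ on $J$, and the relevant $q_k$ stay away from the boundary of $J$.

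Since $|t/(1+tm)|\le1/\im m$, the function $\varphi_x(t)$ and its first two $x$-derivatives are bounded uniformly in $t$. Put $S(x)=\sqrt p\,Z_n(\varphi_x)$. Hoeffding's inequality on a grid of mesh $1/n$ gives $\sup_J(|S|+|S'|)\prec\sqrt n$. The functions $N_0$ and $\nu_D$ are monotone, and $n\bar F+S$ is $Cn$-Lipschitz on each interval of $J$. So Lemma~\ref{lem:linear}, applied on the same grid, holds uniformly on $J$.

Let $x_\pm=q_k+S(q_k)/(n\rho_k)\pm C_1(K+n^\epsilon)/n$. As $K=o(n)$, a Taylor expansion shows that, with overwhelming probability and uniformly in $k$,
\[
n\bar F(x_\pm)+S(x_\pm)=k\mp C_1\rho_k(K+n^\epsilon)\{1+o(1)\}.
\]
For large $C_1$, this gives $N(x_+)<k<N(x_-)$ and $\nu_D(x_+)<k<\nu_D(x_-)$. Hence $\hat\lambda_k$ and $q_k^D$ both lie in $[x_-,x_+]$. \qed

\subsection{Proof of Theorem~\ref{thm:sufficient}}

\begin{lemma}[Completeness]\label{lem:complete}
Let $\mathcal O\subset\cB$ be an open set that meets every component of $\cB$. If $f\in L^2(H)$ is real and $\int\varphi_xf\,dH=0$ for all $x\in\mathcal O$, then $f=0$.
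\end{lemma}

\begin{proof}
The function $\Phi(z)=\int\arg\{1+tm(z)\}f(t)\,dH(t)$ is bounded and harmonic on $\C^+$. We show that its boundary values vanish on $\mathbb R\setminus\{0\}$. For $x<0$ this is clear, because $m(x)>0$. On $\cB$ the boundary function is real-analytic and vanishes on $\mathcal O$, so it vanishes on $\cB$.

Let $x>0$ lie outside $\cB$, so that $m(x)$ is real. We claim that $m(x)\ne0$. Otherwise $tm/(1+tm)\to0$ pointwise as $z\to x$, and hence in $L^1(H)$ by \eqref{ward}. Then \eqref{mp} would give $zm(z)\to-1$, which is impossible. By \eqref{ward} and Fatou's lemma, $H$ has no atom at $-1/m(x)$. Dominated convergence now shows that $\Phi$ extends continuously to $(0,\infty)$, with
\[
\Phi(x)=\pi\int_{E_x}f\,dH,\qquad E_x=\{t:1+tm(x)<0\},\qquad x\notin\cB .
\]
In particular, $\Phi=0$ on the closure of $\cB$ in $(0,\infty)$.

Consider a component of the complement of this closure. On it, $\bar F$ and the sign of $m$ are constant, so $H(E_x)$ is constant by \eqref{count}. The sets $E_x$ are nested, and therefore $\Phi$ is constant on the component. One of its endpoints is positive and in the closure of $\cB$, so the constant is zero.

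It follows that $\Phi\equiv0$. The harmonic function $m\mapsto\int\arg(1+tm)f\,dH$ thus vanishes on the open set $m(\C^+)$, and so on $\C^+$. Differentiating gives $\int(m+1/t)^{-1}f(t)\,dH(t)=0$ for all $m\in\C^+$. A finite signed measure is determined by its Stieltjes transform, so $f=0$.
\end{proof}

The functions $f$ that satisfy (a) form a closed subspace of $L^2(H)$, because $\E Z_n(f)^2\le\|f\|^2$. The variables $Z_n(f)^2$ are uniformly integrable. By truncation, $f$ belongs to this subspace whenever $Z_n(f)$ is within $o_P(1)$ of an $\cF_n$-measurable variable.

Let $x\in\cB$ have level $y\in\cW$, and take $k=\lceil y\tilde p\rceil$. Then $\varphi_k\to\varphi_x$ uniformly. Theorem~\ref{thm:bahadur} and $K=o(\sqrt n)$ give
\[
n\rho_k(\hat\lambda_k-q_k)/\sqrt p=Z_n(\varphi_x)+o_P(1).
\]
So the subspace contains every such $\varphi_x$. By Lemma~\ref{lem:complete} it is all of $L^2(H)$, which proves (a). Taking $f$ to be the coordinates of the score gives $\cI_n(\cF_n)\to I(\vt)$.

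For the rest we recall the standard properties of a regular family (Bickel et al., 1993, Proposition 2.1.2). If $\vt_n=\vt+u_n/\sqrt p$ with $u_n$ bounded, the laws of $D$ under $\vt_n$ and $\vt$ are mutually contiguous. Under $\vt$, their likelihood ratio $R_n$ and the score satisfy
\begin{equation}\label{lan}
\begin{gathered}
\log R_n=u_n^\top Z_n(\dot\ell_\vt)-\tfrac12u_n^\top I(\vt)u_n+o_P(1),\\
p^{-1/2}\sum_j\dot\ell_{\vt_n}(d_j)=Z_n(\dot\ell_\vt)-I(\vt)u_n+o_P(1).
\end{gathered}
\end{equation}
By (a), $R_n$ is within $o_P(1)$ of an $\cF_n$-measurable variable. It is uniformly integrable by contiguity, so $\E|R_n-\E[R_n\mid\cF_n]|\to0$. The likelihood ratio based on $\cF_n$ differs from $\E[R_n\mid\cF_n]$, in $L^1$, by at most the mass of the singular part. That mass tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:efficient}}

\emph{Step 1: the initial estimator.} Let $\|\cdot\|_L$ denote the root mean square over the $L$ indices. We claim that, for some $c>0$ and all large $n$,
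\begin{equation}\label{sep}
\|q(\vt')-q(\vt)\|_L\ge c|\vt'-\vt|\qquad\text{for all }\vt'\in\Theta_0 .
\end{equation}
Otherwise, along a subsequence, there are $\vt_n'\to\vt'$ for which the ratio of the left side to $|\vt_n'-\vt|$ tends to zero.

Suppose $\vt'\ne\vt$. The two limiting quantile functions then agree on $[\alpha_1,\alpha_2]$. By analyticity, the two densities agree on the intersection of their bulks. Each bulk is an interval and each density is continuous on $(0,\infty)$, so the bulks coincide. Hence the two laws $F$ are equal. Then \eqref{mp} gives $H_{\vt'}=H_\vt$, contrary to identifiability.

Suppose $\vt'=\vt$. A regular family is continuously differentiable in total variation, so $m(x)$ is continuously differentiable in $\vt$ by the implicit function theorem. The right side of \eqref{count} is stationary in $m$ at $m=m(x)$. Therefore
\[
\partial_\vt q_k=\frac{\gamma_n}{\rho_k}\int\varphi_k\,\dot\ell_\vt\,dH_\vt ,
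\]
which is jointly continuous in $(k/\tilde p,\gamma_n,\vt)$. Let $u$ be a limit point of the directions of $\vt_n'-\vt$. We obtain $\int\varphi_x\,u^\top\dot\ell_\vt\,dH_\vt=0$ for $x$ in an interval. Lemma~\ref{lem:complete} gives $u^\top\dot\ell_\vt=0$, contrary to the nonsingularity of $I(\vt)$. This proves \eqref{sep}.

Theorem~\ref{thm:bahadur} gives $\|\hat\lambda-q(\vt)\|_L=O_P(n^{-1/2})$. With \eqref{sep} and the triangle inequality, it follows that $\sqrt p(\tilde\vt-\vt)=O_P(1)$.

\emph{Step 2: the correction.} Take a deterministic sequence $\vt_n=\vt+O(p^{-1/2})$, and work under $H_n=H_{\vt_n}$ with all quantities computed at $\vt_n$. Let $f_n$ be a coordinate of $\dot\ell_{\vt_n}$, and $f$ the same coordinate of $\dot\ell_\vt$. The corresponding column $b$ of $(\Gamma+L\epsilon_nI_L)^{-1}A$ minimizes
\[
\Var_{H_n}\Bigl(f_n-\sum_kb_k\varphi_k\Bigr)+L\epsilon_n|b|^2 .
\]
Call the minimum $V_n$. Let $x_y$ be the point of level $y$ for $(\gamma,H_\vt)$. By Lemma~\ref{lem:complete}, the functions $\int_{\alpha_1}^{\alpha_2}\phi(y)\varphi_{x_y}\,dy$ with $\phi$ continuous are dense in $L^2(H_\vt)$. For the trial vector $b_k=\phi(k/\tilde p)/\tilde p$, the quantity $L|b|^2$ is bounded and $\sum_kb_k\varphi_k$ converges uniformly to this integral. By regularity, $\sqrt{dH_n}\to\sqrt{dH_\vt}$ and $f_n\sqrt{dH_n}\to f\sqrt{dH_\vt}$ in $L^2$. Hence $V_n\to0$.

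By Theorem~\ref{thm:bahadur} with $\epsilon=1/4$, we have $\max_k|\sqrt p\,e_k-Z_n(\varphi_k)|=O_P(\sqrt{\epsilon_n})$. For the minimizer $b$, we have $\sum_k|b_k|\le(V_n/\epsilon_n)^{1/2}$. Thus
\[
\sqrt p\,b^\top e-Z_n(f_n)=O_P(\sqrt{V_n})=o_P(1).
\]
By contiguity, the same holds under $\vt$. Then \eqref{lan} shows that Step 2 of the algorithm, started at $\vt_n$, satisfies \eqref{linear}. Finally, with probability arbitrarily close to one, $\tilde\vt$ is one of a bounded number of lattice points within $O(p^{-1/2})$ of $\vt$. So the conclusion holds for the random starting point. \qed

\subsection{Proof of Theorem~\ref{thm:ultra}(a)}

Since $Y$ is Gaussian, we may take $U=I_p$. Let $V$ be a bounded function of the sample eigenvalues, and let $\Psi(\Sigma)$ be its mean when the rows are $N(0,\Sigma)$. This function is smooth and invariant under orthogonal conjugation. Let $\Psi_j=\partial\Psi(D)/\partial d_j$. For distinct $d_j$, define the divided differences
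\[
\Psi[j_1,\ldots,j_r]=\sum_{i=1}^r\frac{\Psi_{j_i}}{\prod_{s\ne i}(d_{j_i}-d_{j_s})}.
\]
The next lemma is a bound of the type introduced by Bhattacharyya (1946), for derivatives along cycles.

\begin{lemma}\label{lem:info}
For every $r\ge1$ and every $D$ with distinct entries,
\[
\frac2r\sum_{j_1,\ldots,j_r\ \mathrm{distinct}}d_{j_1}^2\cdots d_{j_r}^2\,\Psi[j_1,\ldots,j_r]^2\le(1+C_r/n)\,n^r\Var(V\mid D),
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Take an ordering $(j_1,\ldots,j_r)$ of a set $J$, with $j_{r+1}=j_1$. With $E_{ab}$ the matrix units, put
\[
\Sigma(\varepsilon)=D+\sum_{i=1}^r\varepsilon_i(E_{j_ij_{i+1}}+E_{j_{i+1}j_i}).
\]
Modulo $\varepsilon_1^2,\ldots,\varepsilon_r^2$,
\[
\det\{x-\Sigma(\varepsilon)\}\equiv\det(x-D)\Bigl\{1-\frac{2\varepsilon_1\cdots\varepsilon_r}{\prod_{j\in J}(x-d_j)}\Bigr\}.
\]
So, modulo the same terms, the eigenvalue $d_{j_i}$ moves by $2\varepsilon_1\cdots\varepsilon_r/\prod_{s\ne i}(d_{j_i}-d_{j_s})$, and the other eigenvalues do not move. By invariance, $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_r}\Psi=2\Psi[J]$ at $\varepsilon=0$.

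Apply the same derivative to the likelihood ratio of $\Sigma(\varepsilon)$ to $D$, sum over the orderings of $J$, and call the result $\ell_J$. With expectations taken under $D$, we have $\E(V\ell_J)=2\,r!\,\Psi[J]$. The variable $\ell_J$ depends only on the columns of $X$ in $J$. Integrating out any one of these columns gives zero, because the remaining marginal is free of at least one $\varepsilon_i$. Hence the $\ell_J$ are centered and mutually orthogonal.

To compute $\E\ell_J^2$, distribute the $r$ derivatives over the $n$ rows. Terms that involve different sets of rows are orthogonal. By scaling, terms with fewer than $r$ rows contribute $O(n^{r-1})\prod_Jd_j^{-2}$. In the other terms, each derivative gives a factor $(Y_{ia}Y_{ib}-1\{a=b\})/\sqrt{d_ad_b}$, for a row $i$ and an edge $\{a,b\}$. For $r\ge3$, the standardized factors are orthonormal, and each of the $r!/(2r)$ cycles on $J$ arises from $2r$ orderings. These terms therefore contribute
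\[
2r\cdot r!\cdot n(n-1)\cdots(n-r+1)\prod_{j\in J}d_j^{-2}.
\]
Direct calculation gives the same value for $r=1,2$. Bessel's inequality completes the proof.
\end{proof}

Since $\tau_1\to\infty$ and $\tau_{r+1}/\tau_r\to0$, we may pass to a subsequence along which each $\tau_r$ has a limit in $[0,\infty]$. Let $k\ge2$ be the first index with a finite limit $\tau$, and put $k=\infty$ if there is none. Write $\mathsf P=\E[\,\cdot\mid\cS_n]$.

\emph{Step 1: lower bound.} Let $T_r$ be the average of $(X_{i_1}^\top X_{i_2})\cdots(X_{i_r}^\top X_{i_1})$ over ordered tuples of distinct indices (Kong and Valiant, 2017). Then $\E[T_r\mid D]=\tr D^r$. We claim that
\begin{equation}\label{varT}
\E\Var(T_r\mid D)=\{2r+o(1)\}(p\mu_2/n)^r .
\end{equation}
Disjoint tuples are conditionally uncorrelated. There are $O(n^{2r-l})$ pairs of tuples with exactly $l$ common indices. For $l=1$, the conditional covariance is $2\tr D^{2r}$.

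For $l\ge2$, integrating out the unshared rows leaves $2l$ bilinear forms, each joining two different shared rows. In Wick's expansion, every closed loop contains at least two forms and contributes the trace of a power of $D$. So the covariance has expectation $O(p^l)$, and pairs with $l<r$ contribute only $O((p/n)^{r-1})$. For $l=r\ge3$, there are $r$ loops only when the two tuples trace the same cycle. This happens for $2r$ choices of the second tuple, and the term is $(\tr D^2)^r$. For $l=r=2$, there are two choices, each with covariance $2(\tr D^2)^2+6\tr D^4$. This proves \eqref{varT}.

Given $D$, the matrix $XX^\top$ is invariant in law under orthogonal conjugation. Averaging $T_r$ over such conjugations gives an $\cS_n$-measurable statistic with the same conditional mean and no larger conditional variance. Combining these statistics with the coefficients of $\pi_r$ gives an $\cS_n$-measurable $V$ such that
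\[
\E[V\mid D]=Z_n(\pi_r),\qquad \E\Var(V\mid D)\le\{1+o(1)\}/\tau_r .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lower}
\E\{\mathsf PZ_n(\pi_r)\}^2\ge\frac{\tau_r}{1+\tau_r}-o(1).
\end{equation}
In particular, $\mathsf PZ_n(\pi_r)-Z_n(\pi_r)\to0$ in $L^2$ for each $r<k$. If $k=\infty$, the theorem follows because polynomials are dense.

\emph{Step 2: upper bound.} Suppose $k<\infty$. Let $h$ be the density of $H$, take $\chi\in C_c^\infty(t_-,t_+)$, and put $f=\chi^{(k)}/h$ and $v=-\chi^{(k-1)}/h$. Such $f$ are dense in the orthogonal complement of the polynomials of degree less than $k$. Indeed, a function is orthogonal to all of them exactly when its $k$th distributional derivative is zero. Integration by parts gives
\[
\E\{VZ_n(f)\}=p^{-1/2}\,\E\sum_jv(d_j)\Psi_j ,
\]
and also
\[
\int vt^i\,dH=0\quad(i\le k-2),\qquad \int vt^{k-1}dH=\frac{\|P_k\|}{k}\langle f,\pi_k\rangle .
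\]

Fix $\delta\in(0,1)$. Choose a compact interval $I_0\subset(t_-,t_+)$ that contains the support of $\chi$ and has $\int_{I_0}t^2dH>(1-\delta)\mu_2$. Outside an event of probability at most $e^{-cp}$, we have $\sum_{d_j\in I_0}d_j^2\ge(1-\delta)p\mu_2$. Fix such a $D$, and let $s_D^2=\Var(V\mid D)$. Draw distinct indices $j_1,\ldots,j_k$ from $\{j:d_j\in I_0\}$ with probability proportional to $\prod_id_{j_i}^2$, and write $\E_*$ for the average over this draw. Newton's interpolation formula reads
\[
\Psi_j=\sum_{r=1}^k\Psi[j_1,\ldots,j_r]\prod_{i<r}(d_j-d_{j_i})+\Psi[j_1,\ldots,j_k,j]\prod_{i\le k}(d_j-d_{j_i}),
\]
where the last term is omitted if $j$ is one of the drawn indices. Lemma~\ref{lem:info} gives, for $r\le k$,
\begin{gather*}
\E_*\Psi[j_1,\ldots,j_r]^2\le\{1+o(1)\}\frac r2\Bigl\{\frac n{(1-\delta)p\mu_2}\Bigr\}^rs_D^2,\\
\E_*\sum_{d_j\in I_0}\Psi[j_1,\ldots,j_k,j]^2\le C\,\frac{n^{k+1}}{p^k}\,s_D^2 .
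\end{gather*}
Multiply Newton's formula by $v(d_j)$, sum over $j$, and apply $\E_*$. With $m_i=p^{-1/2}\sum_jv(d_j)d_j^i$, we obtain $p^{-1/2}|\sum_jv(d_j)\Psi_j|\le A_Ds_D$, where
\[
A_D=\{1+o(1)\}|m_{k-1}|\sqrt{\frac k2}\Bigl\{\frac n{(1-\delta)p\mu_2}\Bigr\}^{k/2}+C\sqrt{\frac np}\max_{i\le k-2}|m_i|+C\Bigl(\frac{n^{k+1}}{p^k}\Bigr)^{1/2}.
\]
On the exceptional event, Lemma~\ref{lem:info} with $r=1$ allows $A_D=C\sqrt n$.

We have $\E m_i^2=O(1)$ for $i\le k-2$, and $\E m_{k-1}^2=p\|P_k\|^2\langle f,\pi_k\rangle^2/k^2+O(1)$. Also $n^{k+1}/p^k\to0$. Hence $\limsup\E A_D^2\le(1-\delta)^{-k}\tau\langle f,\pi_k\rangle^2$. Apply the Cauchy--Schwarz inequality and let $\delta\to0$. This gives
\begin{equation}\label{upper}
|\E\{VZ_n(f)\}|\le\sqrt\tau\,|\langle f,\pi_k\rangle|\,\{\E\Var(V\mid D)\}^{1/2}+o(1),
\end{equation}
uniformly over bounded $\cS_n$-measurable $V$ with $\E V^2\le1$. By truncation, boundedness can be dropped. By density, \eqref{upper} holds for every $f$ orthogonal to the polynomials of degree less than $k$.

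\emph{Step 3: conclusion.} Let $f$ have unit norm, and take $V=\mathsf PZ_n(f)$ in \eqref{upper}. If $f$ is orthogonal to all polynomials of degree at most $k$, we get $\mathsf PZ_n(f)\to0$ in $L^2$.

If $f=\pi_k$, put $b_n=\E V^2=\E\{VZ_n(\pi_k)\}$. Then $\Var\E[V\mid D]\ge b_n^2$, so $\E\Var(V\mid D)\le b_n-b_n^2$. Now \eqref{upper} gives $b_n^2\le\tau(b_n-b_n^2)+o(1)$. With \eqref{lower}, this shows that $b_n\to\tau/(1+\tau)$.

Finally, for $r<k$, the variable $\mathsf PZ_n(\pi_r)$ is asymptotically equal to $Z_n(\pi_r)$. It is therefore asymptotically orthogonal to $\mathsf PZ_n(\pi_s)$ for every $s\ne r$. Expanding the score in the $\pi_r$ gives the formula along the subsequence, and hence along the whole sequence. \qed

\subsection{Proof of Theorem~\ref{thm:ultra}(b)}

Let $\eta=(\gamma_n\mu_2)^{-1/2}\to0$. Locally uniformly in $\tilde m\in\C^+$,
\[
\eta\{x(\eta\tilde m)-\gamma_n\mu_1\}=-\frac1{\tilde m}-\frac{\tilde m}{\mu_2}\int\frac{t^2\,dH(t)}{1+\eta t\tilde m}\ \longrightarrow\ -\frac1{\tilde m}-\tilde m .
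\]
Choose distinct $\phi_1,\ldots,\phi_k\in(0,\pi)$ such that $y_i=(\pi-\phi_i+\sin\phi_i\cos\phi_i)/\pi$ lies in $\cW$. Put $x_i=\gamma_n\mu_1-2\eta^{-1}\cos\phi_i$. By Rouch\'e's theorem, $\tilde m_i=m(x_i)/\eta\to e^{i\phi_i}$. Also $\beta\to e^{2i\phi_i}\ne1$, so each $x_i$ is $c$-stable. Expanding \eqref{count} to second order in $\eta$ gives $\bar F(x_i)\to y_i$.

For $u$ on the ray through $m(x_i)$, the Taylor polynomial of degree $k$ approximates $\log(1+u)$ within $C|u|^{k+1}$. Lemma~\ref{lem:linear} therefore gives
\[
\frac{\pi\{N(x_i)-n\bar F(x_i)\}}{\sqrt p}=\sum_{r=1}^k\frac{(-1)^{r-1}}r\im(\tilde m_i^r)\,\eta^rZ_n(t^r)+O_P\Bigl(\eta^{k+1}+\frac{K+n^{\epsilon/4}}{\sqrt p}\Bigr).
\]
In particular, $N(x_i)/n\to y_i$ in probability. So, with probability tending to one, $N(x_i)$ can be read from the eigenvalues in the window.

The matrix $[\im\tilde m_i^r]$ converges to $[\sin r\phi_i]$. This limit is invertible, because $\sin r\phi/\sin\phi$ is a polynomial of degree $r-1$ in $\cos\phi$. Solving the linear system recovers each $Z_n(t^r)$ with $r\le k$, with error
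\[
O_P\Bigl(\eta+\frac{K+n^{\epsilon/4}}{\sqrt p\,\eta^k}\Bigr)=o_P(1),
\]
since $p\eta^{2k}\asymp n^k/p^{k-1}$. As in the proof of Theorem~\ref{thm:sufficient}, it follows that $\E[Z_n(\pi_r)\mid\cF_n]-Z_n(\pi_r)\to0$ in $L^2$ for $r\le k$. Thus $\E[Z_n(\dot\ell_\vt)\mid\cF_n]$ has covariance $a_r+o(1)$ with each of the orthonormal variables $Z_n(\pi_r)$, $r\le k$. Bessel's inequality gives the claim. \qed

\end{document}
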